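# On the Value of Partial Cognition in Discrete Memoryless Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the outer bound of Chung, Sridharan, Vishwanath and Hwang for the discrete memoryless partially cognitive radio channel can be improved. Its main setting is the class of *regular* channels. These are one-sided and deterministic, and their cognitive output is injective in each input and has a constant number Δ of preimages. Their capacity regions with full cognition and with none depend only on the alphabet sizes. These two regions give a time-sharing inner bound and a genie-aided outer bound for partial cognition.

We show that capacity can lie at either end. If the graph of the channel has girth at least $4\lceil\log_2\Delta\rceil$, time sharing is within three bits of the whole capacity region. If the interference is additive over a finite field, the genie-aided bound is the capacity region. In the additive case we also find the capacity region with an arbitrary noisy additive cross link to the legitimate receiver. Among primitive permutation channels, the genie-aided bound is tight if and only if the channel is addition modulo a prime.

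Consequently, there are two channels with the same alphabets and the same capacity regions under full and no cognition that differ as follows. To reach its fully cognitive capacity, one needs an arbitrarily small fraction of the legitimate message and the other needs almost all of it.

## I. Introduction

In overlay cognitive radio, a secondary transmitter shares the band of a legitimate user and uses its knowledge of that user's message to precode against the interference [1], [2]. Acquiring the message is costly, so it matters how much of it must be known.

The two extreme cases have received the most attention. When the whole message is known, capacity under weak interference was found in [3], [4]; see [5], [6] for deterministic and one-sided models. When nothing is known, the model is the interference channel, whose injective deterministic case was solved in [7].

Partial cognition was studied in [8], with capacity results under strong interference. For weak interference, Chung, Sridharan, Vishwanath and Hwang gave an outer bound in [9] (see also [10]). The bound of [9] contains the fully cognitive region for every permitted split of the legitimate message, so it charges nothing for the unknown part. Constant-gap results for Gaussian channels with conferencing transmitters [11], [12] are closely related.

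This paper determines how much the unknown part can cost in the discrete memoryless model. The two extreme cases give an inner bound $\mathcal R_{ts}$ by time sharing. They give an outer bound $\mathcal R_{out}$ when the bound of [9] is combined with a genie that reveals the shared message to the receivers. The results are as follows, with the channel classes defined in Sections II and V.

1. For regular channels of large girth, no code improves on $\mathcal R_{ts}$ by more than three bits (Theorem 1).
2. For finite-field additive channels, the capacity region is the bound of [9] with one more inequality. In the regular additive case it equals $\mathcal R_{out}$ (Theorem 2).
3. For primitive permutation channels, additivity is also necessary for $\mathcal R_{out}$ to be achievable (Theorem 3).

Theorems 1 and 3 are the main contributions. They hold for all codes, and they distinguish channels that have the same capacity regions at both extremes. We know of no earlier converse for this model that proves algebraic structure necessary.

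Several ingredients are borrowed. The code in Theorem 2 adapts syndrome precoding [13] and the use of linearity in [14], [15]. Lattice codes were applied to a different form of limited cognition in [16]. The converses use conditionally independent copies, as in [17], and entropy increments along a random walk, as in [18]. Lemma 5 is a standard fact about permutation groups [19].

Section II describes the model. Section III proves the outer bounds, and Section IV gives the achievable regions. Section V finds conditions under which $\mathcal R_{out}$ is achievable and constructs the two extreme channels. Section VI concludes.

## II. System Model and Preliminaries

Logarithms are to base 2. For a sequence $A$ and an index set $S$, $A_S$ is the subsequence indexed by $S$. The notation $X\Rightarrow Y\Rightarrow Z$ denotes a Markov chain. We write $u\lesssim v$ for $u\le v+o(n)$, and $u\doteq v$ for $u=v+o(n)$.

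### A. Discrete Memoryless Partially Cognitive Radio Channels

The channel has finite alphabets and law $p(y_1,y_2|x_1,x_2)$. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The legitimate transmitter sends a function of $(W_0,W_1)$, and the cognitive transmitter sends a function of $(W_0,W_2)$. Receiver 1 decodes $(W_0,W_1)$, and Receiver 2 decodes $W_2$.

The capacity region $\mathcal C$ is the closure of the set of triples achievable with vanishing average error probability. The side constraint $R_1\ge\mu R_0$ of [9] is omitted, since it can be imposed afterwards. In each converse we fix a sequence of codes whose rates converge to the point in question and whose error probabilities vanish.

The interference is weak if $X_2\Rightarrow(X_1,Y_2)\Rightarrow Y_1$. (The outputs are printed in the opposite order in [9]. The order used here is the one its proof needs, and it matches the Gaussian condition $b<1$ there.) Under this condition, Theorem 1 of [9] bounds $\mathcal C$ by

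$$R_0\le I(U,X_1;Y_1|V),\qquad R_0+R_1\le I(U,X_1;Y_1),\qquad R_2\le I(X_2;Y_2|U,X_1).\tag{1}$$

A constant $V$ is allowed, and it makes the first inequality redundant. In every channel below, $(X_1,Y_2)$ determines $X_2$, so the interference is weak.

### B. Regular and Additive Channels

**Definition 1.** A channel is *regular* with parameters $(q,k,\Delta)$, where $2\le\Delta<q$, if $|\mathcal X_1|=q$, $|\mathcal X_2|=k$ and

$$Y_1=X_1,\qquad Y_2=f(X_1,X_2).$$

Here $f$ is injective in each argument when the other is fixed, and every $y\in\mathcal Y_2$ has exactly $\Delta$ preimages.

Thus $|\mathcal Y_2|=qk/\Delta$ and $\Delta\le k$. Put

$$\kappa=\frac{\log\Delta}{\log q}\in(0,1).$$

The *graph* of the channel is the bipartite graph on $\mathcal X_2\sqcup\mathcal Y_2$ that joins $b$ to $f(a,b)$ for every $a$ and $b$. Each edge determines the input pair $(a,b)$. The *girth* is the length of a shortest cycle.

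For a regular channel, the bound (1) is the box

$$R_0+R_1\le\log q,\qquad R_2\le\log k.\tag{2}$$

**Definition 2.** The region $\mathcal R_{out}$ consists of the nonnegative triples that satisfy (2) and

$$R_1+R_2\le\log|\mathcal Y_2|.$$

The region $\mathcal R_{ts}$ consists of the nonnegative triples that satisfy (2) and

$$(1-\kappa)R_0+R_1+R_2\le\log|\mathcal Y_2|.\tag{3}$$

The two regions agree on the planes $R_0=0$ and $R_1=0$. Over $\mathcal R_{out}$, the largest violation of (3) is $(1-\kappa)\log\Delta$. It occurs at the point

$$P^*=\big(\log\Delta,\ \log(q/\Delta),\ \log k\big).$$

**Definition 3.** A channel is *additive* if $\mathcal X_1=\mathbb F_q$, $\mathcal X_2\subseteq\mathbb F_q$ and

$$Y_1=X_1+N,\qquad Y_2=X_1+X_2,$$

where $N\in\mathbb F_q$ is the output of an arbitrary memoryless channel whose only input is $X_2$.

If $N=0$ and $2\le|\mathcal X_2|<q$, an additive channel is regular with $\Delta=k$.

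## III. The Outer Bound Region

For a code on a regular channel, write $A=X_1^n$, $B=X_2^n$ and $Y=Y_2^n$. Any two of these sequences determine the third.

### A. All Regular Channels

**Lemma 1.** On a regular channel,

$$H(W_0,W_1|A)\doteq0,\qquad H(W_2|Y)\doteq0,\qquad H(A|Y,W_0)\doteq0,\tag{4}$$

$$H(A)\doteq n(R_0+R_1),\qquad H(A|W_0)\doteq nR_1,\qquad H(B|W_0)\doteq nR_2,\tag{5}$$

$$H(Y|W_0)\doteq n(R_1+R_2),\qquad H(A,B)\doteq n(R_0+R_1+R_2).\tag{6}$$

In particular, $\mathcal C\subseteq\mathcal R_{out}$.

**Proof:** The first two relations in (4) are Fano's inequality. The third holds because $(Y,W_0,W_2)$ determines $B$, and hence $A$.

All the sequences are functions of the messages. Each entropy in (5) and (6) therefore equals the stated message entropy minus an equivocation, and these equivocations are $o(n)$ by (4). For $H(B|W_0)$ we use

$$H(W_2|B,W_0)=H(W_2|B,W_0,W_1)\le H(W_2|Y).$$

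Bounding $H(A)$, $H(B|W_0)$ and $H(Y|W_0)$ by the alphabet sizes gives the inclusion. ∎

### B. Channels of Large Girth

In a rooted tree, every edge is determined by its endpoint farther from the root. We use this to show that, at large girth, each interfering symbol is essentially known either to Transmitter 2 or to Receiver 2. The next lemma supplies a nearby root that reveals little to either of them.

**Lemma 2.** For every integer $t\ge1$ there is a random sequence $Z=(Z_1,\dots,Z_n)$ of vertices of the graph such that

1. $(W_0,W_1)\Rightarrow(W_2,Y)\Rightarrow Z$;
2. for every $i$, both $B_i$ and $Y_i$ are within distance $2t-1$ of $Z_i$;
3. $I(A;W_2,Z|W_0)\lesssim (n\log q)/t$.

**Proof:** Conditionally on $W_2$, form a Markov chain $V_0,\dots,V_{2t-1}$ in which $(V_j,V_{j+1})$ has the law of $(B,Y)$ for even $j$ and the law of $(Y,B)$ for odd $j$. In each coordinate, this chain is a walk in the graph.

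The numbers $J_j=I(V_j;V_{2t-1}|W_2)$ are nonnegative and nondecreasing in $j$. They are bounded by

$$H(Y|W_2)\le H(W_0,W_1)\lesssim n\log q.$$

Hence one of the $t$ even indices $j\le2t-2$ satisfies

$$I(V_{j+1};V_{2t-1}|V_j,W_2)=J_{j+1}-J_j\lesssim\frac{n\log q}{t}.\tag{7}$$

Generate $Z$ from $(W_2,Y)$ with fresh randomness, using the conditional law of $V_{2t-1}$ given $(W_2,V_{j+1})$. Then $(W_2,B,Y,Z)$ has the law of $(W_2,V_j,V_{j+1},V_{2t-1})$, and properties 1 and 2 hold. Finally,

$$\begin{aligned}
I(A;W_2,Z|W_0)&\overset{(a)}{=}H(Z|W_0,W_2)-H(Z|A,W_0,W_2)\\
&\overset{(b)}{\le}H(Z|B,W_2)-H(Z|Y,B,W_2)\\
&=I(Y;Z|B,W_2),
\end{aligned}$$

where $(a)$ holds because $A$ and $W_2$ are independent given $W_0$, and $(b)$ uses property 1 and the fact that $(W_0,W_2)$ determines $B$. Property 3 now follows from (7). ∎

**Theorem 1.** Let $t\ge1$ be an integer, and let a regular channel have girth at least $4t$. Then every point of $\mathcal C$ satisfies

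$$(1-\kappa)R_0+R_1+R_2\le\log|\mathcal Y_2|+1+\kappa+\frac{\log\Delta}{t}.\tag{8}$$

In particular, if the girth is at least $4\lceil\log\Delta\rceil$, then $(R_0,R_1,R_2)\in\mathcal C$ implies $(R_0,R_1,(R_2-3)^+)\in\mathcal R_{ts}$.

**Proof:** Take $Z$ from Lemma 2. The graph is bipartite, so the distances of the adjacent vertices $B_i$ and $Y_i$ from $Z_i$ differ by exactly one. Define

$$S=\{i: B_i\text{ is farther from }Z_i\text{ than }Y_i\text{ is}\},\qquad s=\mathbb E|S|/n.$$

Note that $H(S)\le n$.

A vertex at distance $r$ from $Z_i$, with $1\le r\le2t-1$, has exactly one neighbor at distance $r-1$. Two such neighbors would create a cycle of length at most $2r<4t$. Since an edge determines the inputs,

$$A_i\text{ is determined by }(B_i,Z_i)\text{ for }i\in S,\quad\text{and by }(Y_i,Z_i)\text{ for }i\notin S.\tag{9}$$

We first bound the total rate:

$$\begin{aligned}
n(R_0+R_1+R_2)&\doteq H(Y)+H(A|Y)\\
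&\overset{(a)}{\lesssim}H(Y)+H(A|Y,W_2,Z)\\
&\overset{(b)}{\le}H(Y)+H(S)+H(A_S|Y,S)\\
&\overset{(c)}{\le}n\big(\log|\mathcal Y_2|+1+s\kappa\log q\big),
\end{aligned}\tag{10}$$

where $(a)$ uses (4) and property 1, $(b)$ uses (9), and $(c)$ holds because $Y_i$ leaves $\Delta$ possibilities for $A_i$.

Next, (9) shows that $A_S$ is a function of $(S,W_0,W_2,Z)$. By property 3,

$$H(A_S|S,W_0)=I(A_S;W_2,Z|S,W_0)\le I(A;W_2,Z,S|W_0)\lesssim\frac{n\log q}{t}+n.$$

Given $A_i$, the output $Y_i$ takes at most $k$ values, and $\log k=\log|\mathcal Y_2|-(1-\kappa)\log q$. Therefore

$$\begin{aligned}
n(R_1+R_2)&\doteq H(Y|W_0)\\
&\le H(S)+H(A_S|S,W_0)+H(Y|S,A_S)\\
&\lesssim n\Big(\log|\mathcal Y_2|+2+\frac{\log q}{t}-s(1-\kappa)\log q\Big).
\end{aligned}\tag{11}$$

Add $1-\kappa$ times (10) to $\kappa$ times (11). The terms in $s$ cancel, and (8) follows.

For $t=\lceil\log\Delta\rceil$, the right side of (8) is less than $\log|\mathcal Y_2|+3$. This gives the last claim when $R_2\ge3$. When $R_2<3$, it holds because $(1-\kappa)R_0+R_1\le\log q\le\log|\mathcal Y_2|$. ∎

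## IV. Achievable Regions

### A. Time Sharing

**Lemma 3.** Every regular channel satisfies $\mathcal R_{ts}\subseteq\mathcal C$.

**Proof:** The point $(\log q,0,\log k)$ is achieved by binning [20]. Transmitter 1 sends $W_0$ uncoded. Assign the sequences of $\mathcal Y_2^n$ independently to $2^{nR_2}$ bins. Transmitter 2 knows $A$, so it can produce $k^n$ distinct outputs. If $R_2<\log k$, then with high probability one of them lies in bin $W_2$.

For $R_0=0$, use uniform random codebooks and let Receiver 2 decode both messages. This achieves

$$R_1\le\log q,\qquad R_2\le\log k,\qquad R_1+R_2\le\log|\mathcal Y_2|.\tag{12}$$

Given a point of $\mathcal R_{ts}$, use the first scheme for a fraction $\lambda=R_0/\log q$ of the time. The remaining demand is $(R_1,(R_2-\lambda\log k)^+)$. By (2) and (3), it satisfies (12) with each right side multiplied by $1-\lambda$. ∎

By Lemmas 1 and 3, the capacity regions with full cognition ($R_1=0$) and with no cognition ($R_0=0$) depend only on $(q,k,\Delta)$.

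### B. Additive Channels

**Theorem 2.** The capacity region of an additive channel is the set of nonnegative triples that satisfy

$$R_0+R_1\le\log q-H(N|U),\qquad R_2\le H(X_2|U),\qquad R_1+R_2\le\log q\tag{13}$$

for some finite-valued $U$ with $U\Rightarrow X_2\Rightarrow N$. For a regular additive channel, this region is $\mathcal R_{out}$.

The first two inequalities in (13) are what (1) gives for these channels.

**Proof:** We begin with the converse. Put $U_i=(W_0,X_2^{i-1})$. By Fano's inequality,

$$n(R_0+R_1)\lesssim n\log q-H(N^n|W_0)\overset{(a)}{\le} n\log q-\sum_iH(N_i|U_i),$$

$$nR_2\lesssim H(X_2^n|W_0)=\sum_iH(X_{2,i}|U_i),$$

where $(a)$ holds because $N^{i-1}$ is generated from $X_2^{i-1}$ by independent noise. Including a uniform time index in $U$ gives the first two inequalities. The pairs $(H(N|U),H(X_2|U))$ form the convex hull of a compact set, so the region (13) is closed.

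Given $W_0$ and $Y_2^n$, one can decode $W_2$ and then compute $X_2^n$ and $X_1^n$. One can then simulate $Y_1^n$ and decode $W_1$. Hence $n(R_1+R_2)\lesssim H(Y_2^n)\le n\log q$.

For achievability, fix a point that satisfies (13), and fix $\delta>0$. Let $W_j$ be uniform on $\mathbb F_q^{m_j}$, where

$$m_j=\lfloor n(R_j-\delta)^+/\log q\rfloor,\qquad m=n-m_0-m_1.$$

Fix a sequence $u^n$ whose type tends to the law of $U$. Let $\tilde X$ have law $\prod_ip(x_{2,i}|u_i)$, and let $\tilde N$ be the noise sequence it induces.

Draw a uniformly random invertible $n\times n$ matrix $\Phi$, and write $\Phi_r$ for its first $r$ rows. Then

$$\Pr(\Phi_rx=0)\le q^{-r}\quad\text{for every }x\ne0.\tag{14}$$

*Encoding at the legitimate transmitter:* Send $X_1^n=\Phi^{-1}(0^m,W_0,W_1)$. The third inequality in (13) gives $m_2\le m+m_0$. Thus $\Phi_{m_2}X_1^n$ depends only on $W_0$.

*Encoding at the cognitive transmitter:* For each $v\in\mathbb F_q^{m_2}$, draw $\xi(v)$ from the law of $\tilde X$ given $\Phi_{m_2}\tilde X=v$. If this event has probability zero, choose $\xi(v)$ arbitrarily. Send $X_2^n=\xi(W_2-\Phi_{m_2}X_1^n)$.

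We use the leftover hash lemma [21]. It states that a hash family satisfying (14) maps a source whose probabilities are all at most $2^{-h}$ to within expected total variation $\frac12\sqrt{q^r2^{-h}}$ of uniform.

Either $m_2=0$ or $m_2\log q\le n(H(X_2|U)-\delta)$. Applying the lemma on the typical set of $\tilde X$ shows that $\Phi_{m_2}\tilde X$ is asymptotically uniform, on average over $\Phi$. The argument of $\xi$ is exactly uniform given $\Phi$. Therefore the arbitrary choice is used with vanishing probability, and $(\Phi,N^n)$ is within total variation $o(1)$ of the independent pair $(\Phi,\tilde N)$.

*Decoding at the cognitive receiver:* Compute $\Phi_{m_2}Y_2^n$. This equals $W_2$ unless the arbitrary choice was used.

*Decoding at the legitimate receiver:* If $m_0=m_1=0$, there is nothing to decode. Otherwise $m\log q\ge n(H(N|U)+\delta)$. The receiver computes $\Phi_mY_1^n=\Phi_mN^n$ and looks for the unique typical noise sequence with this syndrome. A typical set of size at most $2^{n(H(N|U)+\delta/2)}$ has probability tending to one, so by (14) this succeeds with high probability. Subtracting the noise gives $X_1^n$, and hence both messages.

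Finally, fix a good realization of $(\Phi,\xi)$ and let $\delta\to0$. When $N=0$, a uniform $X_2$ and a constant $U$ give $\mathcal R_{out}$. ∎

## V. Conditions of Optimality

### A. When the Outer Bound Is Achievable

**Definition 4.** A *permutation channel* is a regular channel with $|\mathcal Y_2|=q$, so that $2\le k=\Delta<q$. Each map $\sigma_b=f(\cdot,b)$ is then a bijection. Relabel the outputs so that one of these maps is the identity, and let $G$ be the group that they generate. The channel is *primitive* if $G$ is transitive on $\mathcal X_1$ and preserves no equivalence relation other than equality and the universal relation.

When $q$ is prime, every permutation channel with a connected graph is primitive.

We need two lemmas. The first concerns a fixed finite family $\mathcal F$ of connected regular bipartite multigraphs. For $\Gamma\in\mathcal F$, let $d(\Gamma)$ be its degree and $v(\Gamma)$ its number of vertices on each side.

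**Lemma 4.** For each $n$, let $T$ be a discrete random variable that determines graphs $\Gamma_1,\dots,\Gamma_n\in\mathcal F$. Let $E_i$ be a random edge of $\Gamma_i$ with left end $P_i$ and right end $Q_i$. The edges may be arbitrarily dependent. If

$$\mathbb E\sum_i\log d(\Gamma_i)\lesssim\min\{H(E|P,T),\,H(E|Q,T)\},$$

then

$$\mathbb E\sum_i\log v(\Gamma_i)\lesssim H(P|T).$$

**Proof:** Fix $t$ and work conditionally on $T$. Start at $P^{(0)}$, distributed as $P$. Move right along an edge sequence drawn from the law of $E$ given its left ends. Then move left along one drawn from the law of $E$ given its right ends. After $t$ such rounds, the position $P^{(t)}$ again has the law of $P$.

Let $\mathbf E$ denote the $2t$ edge sequences used. By the chain rule and the hypothesis,

$$2t\,\mathbb E\sum_i\log d(\Gamma_i)\lesssim H(\mathbf E|P^{(0)},T).$$

On each $\Gamma\in\mathcal F$, the two-step simple random walk on the left vertices is irreducible and aperiodic, with uniform stationary law. So at most $(1+\delta_t)\,d(\Gamma)^{2t}/v(\Gamma)$ walks of length $2t$ join any two given left vertices, where $\delta_t\to0$ uniformly over $\mathcal F$. Hence

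$$H(\mathbf E|P^{(0)},P^{(t)},T)\le\mathbb E\sum_i\big(2t\log d(\Gamma_i)-\log v(\Gamma_i)\big)+n\log(1+\delta_t).$$

The difference of these two entropies is $H(P^{(t)}|P^{(0)},T)$, which is at most $H(P|T)$. Let $n\to\infty$ and then $t\to\infty$. ∎

**Lemma 5.** Let $G$ be primitive on $\mathcal X_1$ and not cyclic of prime order. Let $o$ be an orbit of $G$ on ordered pairs of distinct points. Then the bipartite graph on two copies of $\mathcal X_1$ with edge set $o$ is connected and regular of degree $|o|/q$.

**Proof:** Regularity follows from transitivity. Lying in the same component is a $G$-invariant equivalence relation on the left vertices. If the graph is disconnected, this relation is equality, so the degree is one.

In that case, take $(a,a')\in o$. The stabilizer of $a$ fixes $a'$. The two stabilizers have the same order, so they are equal. Having equal stabilizers is an invariant equivalence relation that is not equality, so it is universal. All stabilizers are then trivial, and $G$ acts on itself by translation. The cosets of any subgroup form an invariant partition, so $G$ has prime order. This is a contradiction. ∎

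**Theorem 3.** For a primitive permutation channel, the following are equivalent:

1. $\mathcal C=\mathcal R_{out}$.
2. The point $P^*=(\log k,\log(q/k),\log k)$ belongs to $\mathcal C$.
3. The number $q$ is prime and, after relabeling the alphabets, $Y_2=X_1+X_2 \bmod q$.

**Proof:** Statement 3 implies statement 1 by Theorem 2, and statement 1 implies statement 2. If $G$ is cyclic of prime order, the maps $\sigma_b$ are distinct powers of one $q$-cycle, which is statement 3. So assume that $P^*\in\mathcal C$ and that $G$ is not cyclic of prime order. We derive a contradiction.

Let $W_1'$ be an independent copy of $W_1$. Let $A'$ be the legitimate codeword for $(W_0,W_1')$, and let $Y'$ be the cognitive output for the inputs $(A',B)$. Given $W_0$, the sequences $A$, $A'$ and $B$ are independent.

Let $O_i$ be the $G$-orbit of $(A_i,A_i')$, which is also the orbit of $(Y_i,Y_i')$. Put $O=(O_1,\dots,O_n)$ and $d_i=|O_i|/q$. The set $D=\{i:A_i\ne A_i'\}$ is a function of $O$.

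*Step 1: The pair $(A,A')$ fills its orbits.* By (5),

$$H(A)\doteq n\log q,\qquad H(A'|A)\ge H(A'|W_0)\doteq n\log(q/k).\tag{15}$$

By (4), $H(Y|W_2)\doteq H(Y)-H(W_2)\lesssim n\log(q/k)$, and the same holds for $Y'$. Thus

$$H(Y,Y')\le H(W_2)+2H(Y|W_2)\lesssim n\log q+n\log(q/k)\lesssim H(A,A').\tag{16}$$

We also have $H(B|A,A')\ge H(B|W_0)\doteq n\log k$. Given $B$, the pairs $(A,A')$ and $(Y,Y')$ determine each other. So (16) gives

$$n\log k\lesssim H(A,A')+H(B|A,A')-H(Y,Y')=H(B|Y,Y').$$

Apply Lemma 4 with $T=O$. The graph $\Gamma_i$ has a copy of $O_i$ on each side. For each $b$, it has an edge from $(a,a')$ to $(\sigma_ba,\sigma_ba')$. It has degree $k$. It is connected because the maps $\sigma_b$ include the identity and generate $G$.

The random edge $E_i$ is the edge with label $B_i$ from $(A_i,A_i')$ to $(Y_i,Y_i')$. The two lower bounds just proved on conditional entropies of $B$ are the hypothesis of the lemma. Therefore

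$$n\log q+\mathbb E\sum_i\log d_i\lesssim H(A,A'|O).\tag{17}$$

*Step 2: Given $W_0$, the symbols on $D$ are unconstrained.* Let $T=(O,W_0,A_{D^c})$. By (17) and (4),

$$\mathbb E\sum_i\log d_i\lesssim H(A'|A,O)\le H(A'|A,T)+H(W_0|A)\lesssim H(A'|A,T).$$

By symmetry, the same bound holds for $H(A|A',T)$.

Apply Lemma 4 again, now with $E_i=(A_i,A_i')$. For $i\in D$, let $\Gamma_i$ be the graph with edge set $O_i$. By Lemma 5 it is connected, with degree $d_i$ and $q$ vertices on each side. For $i\notin D$, the pair is determined by $T$ and $d_i=1$, so let $\Gamma_i$ be a single edge. The lemma gives

$$\mathbb E|D|\log q\lesssim H(A|T).\tag{18}$$

*Step 3: Receiver 2 cannot tolerate unconstrained symbols.* We have

$$\begin{aligned}
\mathbb E|D|\log q+n\log k&\overset{(a)}{\lesssim}H(A|T)+H(B|W_0)\\
&\overset{(b)}{=}H(A,B|T)=H(Y|T)+H(A|Y,T)\\
&\overset{(c)}{\lesssim}\mathbb E|D|\log q+(n-\mathbb E|D|)\log k,
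\end{aligned}$$

where $(a)$ uses (18) and (5), and $(b)$ uses the conditional independence given $W_0$. Step $(c)$ uses (4) and the fact that, given $T$, the output $Y_i$ takes at most $k$ values for $i\notin D$.

Since $k\ge2$, it follows that $\mathbb E|D|=o(n)$. Writing $h$ for the binary entropy function,

$$H(A'|A)\le n\,h(\mathbb E|D|/n)+\mathbb E|D|\log q=o(n).$$

This contradicts (15), because $k<q$. ∎

**Remark 1.** Take $q=5$ and $k=3$, and list each permutation by its values at $0,\dots,4$. Let $\sigma_0=(0,1,2,3,4)$ and $\sigma_1=(1,2,3,4,0)$. With $\sigma_2=(2,3,4,0,1)$, the channel is additive and $\mathcal C=\mathcal R_{out}$. With $\sigma_2=(2,4,0,1,3)$, the channel is still primitive, but $\sigma_2$ has order 6. Its capacity region is therefore strictly smaller.

### B. Two Extreme Channels

For a regular channel, define

$$\varphi=\min\{R_0/\log q:\ (R_0,\ \log q-R_0,\ \log k)\in\mathcal C\}.$$

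This is the fraction of the legitimate message that must be known in order to lose nothing against full cognition. Lemmas 1 and 3 give $\kappa\le\varphi\le1$. Under the constraint $R_1\ge\mu R_0$ of [9], both inequalities in (2) can be met with equality exactly when $\mu\le(1-\varphi)/\varphi$.

**Corollary 1.** For every prime power $q$ and every integer $\Delta$ with $2\le\Delta<q$, there are an integer $k$ and two regular channels with parameters $(q,k,\Delta)$ such that

1. the first has $\mathcal C=\mathcal R_{out}$ and $\varphi=\log\Delta/\log q$;
2. the second has $\mathcal C$ within three bits of $\mathcal R_{ts}$, in the sense of Theorem 1, and $\varphi\ge1-3/\log\Delta$.

**Proof:** Choose $\mathcal B\subset\mathbb F_q$ with $|\mathcal B|=\Delta$, and put $t=\lceil\log\Delta\rceil$. Free groups are residually finite. So there is a finite group $\Pi$ with elements $g_{a,c}$, indexed by $(a,c)\in\mathbb F_q\times\mathcal B$, such that no nonempty reduced word of length less than $4t$ in these elements equals the identity.

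Let $\mathcal X_1=\mathbb F_q$ and $\mathcal X_2=\mathcal B\times\Pi$, and define

$$f_1\big(a,(c,\pi)\big)=(a+c,\ \pi),\qquad f_2\big(a,(c,\pi)\big)=(a+c,\ \pi g_{a,c}).$$

Both maps are injective in each input, and each output has one preimage for each $c$. Both channels are therefore regular, with $k=\Delta|\Pi|$.

The first channel is a regular additive channel in parallel with a clean link of rate $\log|\Pi|$ for user 2. By Theorem 2 and Lemma 1, $\mathcal C=\mathcal R_{out}$, and so $\varphi=\kappa$.

In the graph of the second channel, distinct edges at a common vertex have distinct labels $e=(a,c)$. A cycle of length $\ell$ thus yields a reduced word $g_{e_1}g_{e_2}^{-1}\cdots g_{e_{\ell-1}}g_{e_\ell}^{-1}$ equal to the identity. Hence the girth is at least $4t$, and Theorem 1 applies. When $R_0+R_1=\log q$ and $R_2=\log k$, inequality (8) gives $\kappa R_1\le3$. This is the stated bound on $\varphi$. ∎

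For example, take $\Delta=2^r$ and $q=2^{r^2}$ with $r\ge4$. The first channel needs a fraction $1/r$ of the legitimate message, and the second needs at least $1-3/r$. At the legitimate rates $(R_0,R_1)=(r,r^2-r)$, their largest cognitive rates differ by at least $r-4$ bits. The cognitive alphabet in this construction is large, since it grows with the girth.

## VI. Conclusions

For finite-field additive channels, the outer bound of [9] becomes the capacity region after one inequality is added. For regular channels of large girth, it can be lowered to within three bits of time sharing. Over the class of regular channels, neither end can therefore be improved using the alphabet sizes alone, apart from those three bits. Among primitive permutation channels, the upper end is reached only by addition modulo a prime.

We have not computed the size of the gap in Theorem 3, nor treated imprimitive groups. The results concern the discrete memoryless model only.
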